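\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem*{Th*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Hm}{H_{\min}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{Highly symmetric POVMs are universal for entropy minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
S\l omczy\'nski and Szymusiak introduced highly symmetric POVMs in order to make
the minimization of the Shannon entropy tractable. They proved that for qubits
the minimum is attained exactly at the inert states orthogonal to the elements
of the POVM. We show that neither this description nor the tractability survives
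in higher dimensions. In dimension three we give a doubly transitive POVM none of
whose entropy minimizers is inert or orthogonal to any of its elements. Next, we
embed an arbitrary finite rank-$1$ POVM into a highly symmetric one of
polynomial size. The minimal entropy changes by a known constant, and the new
minimizers are precisely the images of the old ones under the symmetries. The
formula for the minimum holds approximately with a primitive symmetry group.
Finally, for every fixed $\alpha>0$ it is NP-hard to approximate within
$k^{-\alpha}$ the informational power of an explicitly given $k$-element highly
symmetric POVM, even a primitive one. In the embedding and hardness results the
dimension is unbounded and the group need not act irreducibly.

\medskip
Keywords: POVM, entropy, informational power, symmetry, Sidon set, NP-hardness

MSC: 81P15, 81R05, 94A17, 94A40, 68Q17
\end{abstract}

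\tableofcontents

\section{Introduction}

How predictable can the result of a given quantum measurement be made by a
suitable preparation of the system? If predictability is judged by the Shannon
entropy of the outcomes, the answer is the minimal entropy of the POVM. For a
group covariant POVM this number also determines the \textsl{informational
power}, i.e.\ the classical capacity of the associated quantum-classical channel
\cite{ADS,OCMB}. It is the minimum of a concave function, and few exact values
are known.

Covariance is of limited help here. Already for four qubit states whose Bloch
vectors form a rectangle, the minimizers undergo a bifurcation and leave the
symmetry axes \cite{GMR}. For this reason S\l omczy\'nski and Szymusiak \cite{SS}
singled out the \textsl{highly symmetric} POVMs (HS-POVMs), whose elements have
maximal stabilizers. They classified them in dimension two and showed that the
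minimizers are always the states orthogonal to the elements of the POVM. These
states are \textsl{inert}: they too have maximal stabilizers, so the symmetry
group alone supplies a short list of candidates.

Several HS-POVMs in higher dimensions have been treated since: the Hesse
SIC-POVM \cite{Szy}, four mutually unbiased bases in dimension three \cite{Arn},
and the Hoggar lines \cite{SzS}. In each case the minimum is attained at very
symmetric states orthogonal to many elements of the POVM. For a regular simplex
with at least seven vertices it is attained at the vertices \cite{HU,Aru}. Thus
orthogonality can fail from dimension six on, but these minimizers are still
inert. One might therefore hope that inertness, or at least some effective
procedure for finding the minimum, is a general consequence of high symmetry. The
aim of this paper is to show that this is not so.

We begin with the lowest dimension not covered by the main theorem of \cite{SS}.
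For the POVM formed by seven equiangular lines in $\C^3$, whose symmetry group is
doubly transitive, \textit{no minimizer is inert and no minimizer is orthogonal
to an element of the POVM} (Theorem~\ref{thm:seven}).

Our main result says that, when the dimension is allowed to grow, \textit{the
minimization problem for every finite rank-$1$ POVM is, up to a known additive
constant, the minimization problem for an HS-POVM of polynomial size}
(Theorem~\ref{thm:main}). The correspondence is exact and identifies all pure
minimizers. In particular, the bifurcation that high symmetry was meant to
exclude occurs among HS-POVMs. At the cost of an error that vanishes as the size
grows, the formula for the minimum can be obtained with a primitive symmetry
group (Theorem~\ref{thm:prim}).

This leads to a computational lower bound. \textit{Unless $\mathrm P=\mathrm{NP}$,
no polynomial-time algorithm approximates the informational power of
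$k$-element HS-POVMs within $k^{-\alpha}$}, for any fixed $\alpha>0$, even if the
group is primitive and all $k$ matrices are listed in the input
(Theorem~\ref{thm:hard}). Beigi and Shor \cite{BS} proved NP-hardness of the
minimal output entropy and of the Holevo capacity for general and for
entanglement-breaking channels. We know of no earlier such result for rank-$1$
measurements, with or without symmetry.

The idea of the embedding is as follows. A channel can be made covariant by
adding a classical register that shifts its output, a device going back to Shor
\cite{Shor}, see also \cite{Fuk,BS}. Applied to a measurement, it produces
elements of high rank. To return to rank one we must measure the register
coherently, and then interference between different shifts may lower the
entropy. We prevent this by placing the original outcomes on a set of Sidon
type. Such sets were used in a similar spirit to embed arbitrary graphs into
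Cayley graphs \cite{BabSos,CGV}. The key step is an inequality showing that
superposing shifts then always costs more entropy than interference can recover.
High symmetry is enforced by an antiunitary symmetry with Kramers degeneracy.

Sec.~\ref{sec:prel} fixes the terminology. Sec.~\ref{sec:seven} is devoted to the
example in dimension three, and Sec.~\ref{sec:univ} to the two embeddings. In
Sec.~\ref{sec:hard} we encode the clique number of a graph in the minimal entropy
of a rank-$1$ POVM and deduce the lower bound.

\section{Highly symmetric POVMs and their entropy}
\label{sec:prel}

A \textsl{rank-$1$ POVM} in $\C^d$ is a finite family
$\Pi=(|u_j\rangle\langle u_j|)_{j=1}^k$ of non-zero operators with sum
$\mathbb I$. It is \textsl{normalized} if $\|u_j\|^2=d/k$ for all $j$. We
represent pure states by vectors, and for $\|\psi\|=1$ we put
\[
H(\psi,\Pi):=\sum_{j=1}^k\eta\big(|\langle u_j|\psi\rangle|^2\big),\qquad
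\eta(y):=-y\ln y .
\]
The minimum of this function is denoted by $\Hm(\Pi)$. By concavity, mixed states
give no smaller value, and by a \textsl{minimizer} we always mean a pure one.

Let $S$ be the set of pure states constituting a normalized rank-$1$ POVM, and let
$G=\Sym(S)$ be the group of projective unitary and antiunitary maps preserving
$S$. The following notions are taken from \cite[Secs.~3 and~4]{SS}. The POVM is
\textsl{symmetric} if $G$ is transitive on $S$. A pure state $\psi$ lies in a
\textsl{maximal stratum}, or is \textsl{inert}, if its stabilizer $G_\psi$ is not
properly contained in the stabilizer of another pure state. A symmetric POVM is
\textsl{highly symmetric} if the elements of $S$ lie in a maximal stratum. We use
one criterion for this.

\begin{Th*}[{\cite[Proposition~3]{SS}}]
If $G$ acts primitively on $S$ and fixes no pure state, then the POVM is highly
symmetric.
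\end{Th*}

We call such HS-POVMs \textsl{primitive}. If the action on $S$ is doubly
transitive, and hence primitive, the POVM is called \textsl{super-symmetric}.

The \textsl{informational power} $W(\Pi)$ is the maximum, over all ensembles of
input states, of the mutual information between the input and the outcome. For a
symmetric POVM with $k$ elements,
\begin{equation}\label{eq:W}
W(\Pi)=\ln k-\Hm(\Pi),
\end{equation}
see \cite{OCMB} and \cite[Sec.~6.2]{SS}. Indeed, the right-hand side is an upper
bound for every POVM. It is attained by the orbit of a minimizer, for which
transitivity makes the outcome uniformly distributed.

\section{Non-inert minimizers in dimension three}
\label{sec:seven}

Put $\zeta:=e^{2\pi i/7}$, $\omega:=e^{2\pi i/3}$, $Q:=\{1,2,4\}\subset\Z_7$ and
\[
g:=\zeta+\zeta^2+\zeta^4=(-1+i\sqrt7)/2 .
\]
The vectors $\varphi_x:=3^{-1/2}(\zeta^{-qx})_{q\in Q}$, $x\in\Z_7$, form the
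well-known equiangular tight frame of the difference set $Q$ \cite{XZG}. The
product $3\langle\varphi_x|\varphi_y\rangle$ equals $g$ if $x-y\in Q$, and
$\bar g$ if $x-y\in-Q$.

\begin{theorem}\label{thm:seven}
The POVM $\Pi=(\frac37|\varphi_x\rangle\langle\varphi_x|)_{x\in\Z_7}$ in $\C^3$ is
super-symmetric and highly symmetric. If $\psi$ minimizes its entropy, then
\begin{enumerate}
\item[(a)] $\psi$ is fixed by no non-trivial unitary symmetry of $\Pi$, and it is
not inert;
\item[(b)] $\langle\varphi_x|\psi\rangle\neq0$ for every $x\in\Z_7$.
\end{enumerate}
\end{theorem}

\begin{proof}
We identify $\psi$ with the function
$f(x):=\sqrt{3/7}\,\langle\varphi_x|\psi\rangle$. This maps $\C^3$ unitarily onto
the span of the characters $x\mapsto\zeta^{qx}$, $q\in Q$, and the outcome
probabilities are $|f(x)|^2$.

\smallskip
\textsl{The symmetry group.} The unitaries $f\mapsto f(\cdot+c)$ and
$f\mapsto f(2\,\cdot)$, together with the antiunitary
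$f\mapsto\overline{f(-\,\cdot)}$, are symmetries. They induce all $42$ affine
permutations of $\Z_7$, so the action is doubly transitive. The only states fixed
by the translations are the three characters, and the dilation permutes these
cyclically. Hence $\Pi$ is highly symmetric.

For $z=2,3,4,5,6$ the numbers
$27\langle\varphi_0|\varphi_1\rangle\langle\varphi_1|\varphi_z\rangle
\langle\varphi_z|\varphi_0\rangle$ are, respectively,
\begin{equation}\label{eq:triple}
2\bar g,\quad\bar g^3,\quad2g,\quad\bar g^3,\quad2\bar g,
\qquad\text{where }\bar g^3=(5+i\sqrt7)/2 .
\end{equation}
Thus the Gram determinants of $\varphi_0,\varphi_1,\varphi_z$ are $\frac7{27}$
times $1,2,1,2,1$. The list \eqref{eq:triple} is not invariant under conjugation.
So a symmetry fixing the states $\varphi_0$ and $\varphi_1$ is unitary, and it
also fixes $\varphi_4$. These three vectors are linearly independent and pairwise
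non-orthogonal, so the symmetry is trivial. Therefore $G$ is exactly the affine
group of $\Z_7$. Its unitary elements are the maps $x\mapsto qx+c$ with $q\in Q$.

\smallskip
\textsl{Proof of} (a). By the values of the determinants, the state orthogonal to
$\varphi_0$ and $\varphi_1$ has the outcome distribution
$\frac17(0,0,1,2,1,2,1)$. Hence
\begin{equation}\label{eq:test}
\Hm(\Pi)\le\ln7-\tfrac47\ln2<1.550 .
\end{equation}
A state fixed by a non-trivial unitary symmetry is either a character or a
translate of one of the eigenfunctions of the dilation,
\[
f_l(x):=\zeta^x+\omega^{-l}\zeta^{2x}+\omega^{-2l}\zeta^{4x},\qquad
f_l(2x)=\omega^lf_l(x)\qquad(l=0,1,2).
\]
The characters have entropy $\ln7$. The state $f_0$ is $\varphi_0$, with entropy
$\frac37\ln\frac73+\frac47\ln\frac{21}2>1.7$. Put $A:=f_1(1)$ and $B:=f_2(1)$. Then
$f_1(0)=f_2(0)=0$, $f_1(-1)=\bar B$ and $f_2(-1)=\bar A$. Parseval's identity and a
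direct multiplication give
\begin{equation}\label{eq:AB}
|A|^2+|B|^2=7,\qquad AB=g-\bar g=i\sqrt7 .
\end{equation}
So $|A|^2$ and $|B|^2$ are the two numbers $(7\pm\sqrt{21})/2$, and the states
$f_1,f_2$ have entropy
\[
\ln3+\eta\Big(\frac{7+\sqrt{21}}{14}\Big)+\eta\Big(\frac{7-\sqrt{21}}{14}\Big)>1.558 .
\]
By \eqref{eq:test}, none of these states is a minimizer. The stabilizer of a
minimizer is therefore trivial or generated by an involution $x\mapsto c-x$. In
both cases it is properly contained in the stabilizer of some $\varphi_x$, which
has order six.

\smallskip
\textsl{Proof of} (b). Suppose that a minimizer $f$ vanishes at some point. We may
assume that $f(0)=0$. Then $f=\alpha f_1+\beta f_2$, where $\alpha\beta\ne0$ by (a).
For $j=0,1,2$ we have
\[
f(2^j)=\omega^j\alpha A+\omega^{2j}\beta B,\qquad
f(-2^j)=\omega^j\alpha\bar B+\omega^{2j}\beta\bar A .
\]
Writing $2\bar\alpha\beta\bar AB=\rho e^{i\theta}$ with $\rho>0$, we obtain
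\[
|f(\pm2^j)|^2=m_\pm+\rho\cos(\theta+2\pi j/3),
\]
where $m_\pm\geq\rho$. A change of the phase of $\beta$ affects only $\theta$.

Consider the three numbers $y_j=m+\rho\cos(\theta+2\pi j/3)$, with $m=m_+$ or
$m=m_-$. Their first two elementary symmetric functions do not depend on $\theta$.
The third one, $e_3$, equals a constant plus $\frac14\rho^3\cos3\theta$. For
$|\cos3\theta|<1$ the $y_j$ are distinct and positive, and
\[
\frac{d}{de_3}\sum_j\eta(y_j)=\sum_j\frac{\eta'(y_j)}{\prod_{l\ne j}(y_j-y_l)}>0 .
\]
Indeed, this is a second divided difference of $\eta'$, and $\eta'''>0$
(cf.\ \cite{MJ}). Minimality thus forces $\cos3\theta=-1$. After applying a power
of the dilation we may take $\theta=\pi$. Then $\beta B=-\lambda\alpha A$ for some
$\lambda>0$, and
\begin{gather}
f(1)=(1-\lambda)\alpha A,\qquad
f(-1)=\big(1-\lambda|A|^2/|B|^2\big)\alpha\bar B,\label{eq:fvals}\\
|f(\pm2)|=|f(\pm4)|>|f(\pm1)|,\qquad f(\pm1)+f(\pm2)+f(\pm4)=0.\notag
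\end{gather}

The function $z\mapsto\eta(|z|^2)$ is of class $C^1$ on $\C$, and $f_0\perp f$.
Differentiating the entropy in the directions $f_0$ and $if_0$, we get
\[
\sum_{x}\overline{f_0(x)}\,f(x)\ln|f(x)|^2=0,
\]
where the terms with $f(x)=0$ are omitted. Since $f_0=g$ on $Q$ and $f_0=\bar g$ on
$-Q$, this condition reads
\[
\bar g\,f(1)\ln\frac{|f(1)|^2}{|f(2)|^2}+g\,f(-1)\ln\frac{|f(-1)|^2}{|f(-2)|^2}=0 .
\]
By \eqref{eq:fvals}, the two terms are real multiples of $\alpha\bar gA$ and
$\alpha g\bar B$. These numbers are linearly independent over $\mathbb R$, because
by \eqref{eq:AB}
\[
\frac{\bar gA}{g\bar B}=\frac{i\sqrt7\,\bar g^2}{2|B|^2}
=\frac{-7-3i\sqrt7}{4|B|^2}\notin\mathbb R .
\]
Hence both terms vanish, and so $f(1)=f(-1)=0$. Now \eqref{eq:fvals} gives
$|A|=|B|$, a contradiction.
\end{proof}

\begin{remark}
A state is sometimes called inert if it is an isolated fixed point of a group of
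symmetries. The minimizers above are not inert in this sense either, since an
antiunitary involution of $\C^3$ fixes a whole real projective plane.
\end{remark}

\section{Universality of highly symmetric POVMs}
\label{sec:univ}

\subsection{A family of Weyl--Heisenberg covariant POVMs}

Let $p$ be an odd prime, and put $e(s):=e^{2\pi is/p}$. We equip the space $M_p$ of
complex matrices indexed by $\Z_p\times\Z_p$ with the Hilbert--Schmidt product. The
Weyl operators are given by $D_{ab}|s\rangle:=e(bs)|s+a\rangle$ for $a,b\in\Z_p$.
For $X\in M_p$ put
\begin{equation}\label{eq:fX}
f_X(a,b):=p^{-1/2}\tr(D_{ab}^*X)=p^{-1/2}\sum_{s}e(-bs)\,X(s+a,s).
\end{equation}
The map $X\mapsto f_X$ is unitary.

Let $L\neq\{0\}$ be a subspace of row vectors in $\C^p$, and let $P_L$ be the
orthogonal projection matrix with row space $L$. Our Hilbert space is
\[
\mathcal H_L:=\{X\in M_p:\text{ all rows of }X\text{ lie in }L\}=M_pP_L ,
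\]
of dimension $p\dim L$. The operators
\[
\Pi^L_{ab}:=p^{-1}|D_{ab}P_L\rangle\langle D_{ab}P_L|\qquad(a,b\in\Z_p)
\]
form a normalized rank-$1$ POVM $\Pi^L$ on $\mathcal H_L$. Indeed,
$\langle X|\Pi^L_{ab}|X\rangle=|f_X(a,b)|^2$ for $X\in\mathcal H_L$. Note that these
probabilities do not depend on $L$. Left multiplications by the Weyl operators
form a group $G_0\simeq\Z_p^2$ of symmetries of $\Pi^L$, which is transitive on its
elements.

The subspaces $L$ will be built on the sets provided by the next lemma. Let $U$ be
the group of fourth roots of unity in $\Z_p$. It has four elements if
$p\equiv1\pmod4$, and two otherwise.

\begin{lemma}\label{lem:sidon}
If $p>(4M)^4$, then one can find, in time polynomial in $p$, elements
$x_1,\dots,x_M\in\Z_p$ with the following properties. The products $ux_j$
($u\in U$, $1\le j\le M$) are distinct. Every non-zero element of $\Z_p$ is a
difference of two elements of $K:=\{ux_j\}$ in at most two ways.
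\end{lemma}

\begin{proof}
There are at most $(4M)^4$ linear forms $u_1Y_{j_1}+\dots+u_4Y_{j_4}$ with
$u_l\in U$. Their coefficients are reductions of Gaussian integers of norm at most
$16<p$ (of ordinary integers if $|U|=2$). Hence such a form is zero only if its
terms cancel in two pairs. Choose $x_1,x_2,\dots$ in turn so that no non-zero form
vanishes. This is possible, as each form excludes just one value of its last
variable.

The forms $2(uY_j-u'Y_{j'})$ show that the products are distinct. If
$s_1-s_2=s_3-s_4\neq0$ with all $s_l\in K$, then cancellation in pairs gives
$(s_3,s_4)=(s_1,s_2)$ or $(s_3,s_4)=(-s_2,-s_1)$.
\end{proof}

\subsection{An entropic inequality}

For a non-zero vector $\ell\in\C^p$ let $H(\ell)$ be the entropy of the distribution
$|\ell(s)|^2/\|\ell\|^2$. The $x$-th row of a matrix $X$ is denoted by $X_x$. The
parameter $\varepsilon$ below is needed only in Sec.~\ref{sec:prim}.

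\begin{proposition}\label{prop:key}
Let $K\subset\Z_p$ be a set in which every non-zero difference occurs at most
twice. Let $X\in M_p$, $\|X\|=1$, and put $\mu_x:=\|X_x\|^2$. Assume that all rows of
$X$ are supported in $K$, and that $|X(x,s)|^2\le\mu_x/100$ for all $x,s$. Then for
every $\varepsilon\ge0$
\[
\sum_{a,b}|f_X(a,b)|^2\ln\big(p|f_X(a,b)|^2+\varepsilon\big)
\le-\sum_x\mu_xH(X_x)-\frac1{10}\Big(1-\sum_x\mu_x^2\Big)+9|K|\varepsilon .
\]
\end{proposition}

\begin{proof}
Terms of zero weight are omitted throughout. Put
\[
q(a,x):=|X(x,x-a)|^2,\qquad\pi(a):=\sum_xq(a,x)=\sum_b|f_X(a,b)|^2 .
\]
We first bound the effect of interference, using the classical fourth moment
estimate for Sidon sets (cf.\ \cite{Rud}). Fix $a$ and write $c_s:=X(s+a,s)$. By
\eqref{eq:fX} and the Cauchy--Schwarz inequality,
\begin{align*}
p\sum_b|f_X(a,b)|^4&=\sum_{y\in\Z_p}\Big|\sum_{s-s'=y}c_s\bar c_{s'}\Big|^2
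\le\pi(a)^2+2\sum_{s\ne s'}|c_s|^2|c_{s'}|^2\\
&=\pi(a)^2(1+2\theta_a),
\end{align*}
where $\theta_a:=\pi(a)^{-2}\sum_xq(a,x)(\pi(a)-q(a,x))$. Jensen's inequality yields
\begin{align*}
\sum_b|f_X(a,b)|^2\ln\big(p|f_X(a,b)|^2+\varepsilon\big)
&\le\pi(a)\ln\big(\pi(a)(1+2\theta_a)+\varepsilon\big)\\
&\le\pi(a)\big(\ln(\pi(a)+\varepsilon)+2\theta_a\big).
\end{align*}
Summing over $a$, we see that the left-hand side in the proposition is at most
\begin{equation}\label{eq:perrow}
\sum_x\sum_aq(a,x)\Big(\ln(\pi(a)+\varepsilon)+2\,\frac{\pi(a)-q(a,x)}{\pi(a)}\Big).
\end{equation}

Now fix $x$ with $\mu:=\mu_x>0$. The function $q(\cdot,x)$ is supported in $x-K$. For
$x'\ne x$ the sets $x-K$ and $x'-K$ have at most two common points. Hence
\[
r:=\sum_{a\in x-K}\big(\pi(a)-q(a,x)\big)\le\sum_{x'\ne x}\frac{2\mu_{x'}}{100}
=\frac{1-\mu}{50}.
\]
Using Jensen's inequality again, we get
\begin{align*}
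\sum_aq(a,x)\ln(\pi(a)+\varepsilon)
&=-\mu H(X_x)+\sum_aq(a,x)\ln\frac{\mu\,(\pi(a)+\varepsilon)}{q(a,x)}\\
&\le-\mu H(X_x)+\mu\ln(\mu+r+|K|\varepsilon).
\end{align*}
Moreover, $\sum_aq(a,x)(\pi(a)-q(a,x))/\pi(a)\le\min(\mu,r)$. In view of
\eqref{eq:perrow}, it remains to check that
\[
\ln(\mu+r+|K|\varepsilon)+2\min(1,r/\mu)\le-\tfrac1{10}(1-\mu)+9|K|\varepsilon .
\]
If $\mu\ge1/10$, then by $\ln y\le y-1$ the left-hand side is at most
\[
-(1-\mu)+21r+|K|\varepsilon\le-0.58(1-\mu)+|K|\varepsilon .
\]
If $\mu<1/10$, then $\mu+r<0.12$, and the left-hand side is at most
\[
\ln0.12+\frac{|K|\varepsilon}{0.12}+2\le-0.1+9|K|\varepsilon .\qedhere
\]
\end{proof}

\subsection{The main theorem}

Let $\Pi=(|u_j\rangle\langle u_j|)_{j=1}^k$ be any rank-$1$ POVM in $\C^d$, not
necessarily normalized, and let $p>(200k)^4$. Apply Lemma~\ref{lem:sidon} with
$M=50k$, and label the resulting elements as $x_{jm}$, where $1\le j\le k$ and
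$1\le m\le50$. For $\phi\in\C^d$ define a row vector $\iota\phi\in\C^p$ by
\[
(\iota\phi)(\pm x_{jm}):=\pm\tfrac1{10}\langle u_j|\phi\rangle ,
\]
with all other entries equal to zero. Then $\iota$ is an isometry onto a subspace
$L_0$ of odd functions supported in $K$. Each outcome of $\Pi$ has been split into
$100$ equally likely ones. So for $\|\phi\|=1$ we have
\begin{equation}\label{eq:iota}
|(\iota\phi)(s)|^2\le\tfrac1{100},\qquad
H(\iota\phi)=H(\phi,\Pi)+\ln100\ge h:=\Hm(\Pi)+\ln100 .
\end{equation}
Let $E\phi\in M_p$ be the matrix whose $0$-th row is $\iota\phi$ and whose other rows
vanish. By \eqref{eq:fX}, $|f_{E\phi}(a,b)|^2=|(\iota\phi)(-a)|^2/p$. Consequently, for
every $L\supset L_0$,
\begin{equation}\label{eq:embed}
H(E\phi,\Pi^L)=H(\phi,\Pi)+\ln(100p).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\Pi$ be a rank-$1$ POVM with $k$ elements in $\C^d$, and let $p>(200k)^4$ be a
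prime with $p\equiv1\pmod4$. There exist an HS-POVM $\Pi'$ with $p^2$ elements in
$\C^{2dp}$ and an isometry $E:\C^d\to\C^{2dp}$ such that:
\begin{enumerate}
\item[(a)] $H(E\phi,\Pi')=H(\phi,\Pi)+\ln(100p)$ for every pure state $\phi$;
\item[(b)] $\Hm(\Pi')=\Hm(\Pi)+\ln(100p)$, and so $W(\Pi')=\ln(p/100)-\Hm(\Pi)$;
\item[(c)] the minimizers for $\Pi'$ are exactly the images, under the symmetries of
$\Pi'$, of the states $E\phi$, where $\phi$ is a minimizer for $\Pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $t\in\Z_p$ with $t^2=-1$. Define antiunitary maps $J$ on row vectors and $T$ on
$M_p$ by
\[
(J\ell)(ts):=\overline{\ell(s)},\qquad(TX)(tx,ts):=\overline{X(x,s)} .
\]
On odd functions $J^2=-1$. The spaces $L_0$ and $JL_0$ are supported in the disjoint
subsets $\{\pm x_{jm}\}$ and $\{\pm tx_{jm}\}$ of $K$. Put $L:=L_0\oplus JL_0$ and
$\Pi':=\Pi^L$. Then (a) is just \eqref{eq:embed}.

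\smallskip
\textsl{High symmetry.} The map $T$ preserves products and adjoints of matrices, and
$TD_{ab}=D_{ta,tb}$. Since $JL=L$, it preserves $\mathcal H_L$ and fixes $P_L$. Thus
$T$ is a symmetry of $\Pi'$.

We claim that no state is fixed both by $T$ and by a non-trivial element of $G_0$.
For $(a,b)\ne(0,0)$ the matrix $D_{ab}$ has simple spectrum, because $p$ is prime.
So a state fixed by left multiplication by $D_{ab}$ is a matrix of rank one, whose
rows are multiples of one vector $\ell\in L$. If this state is also fixed by $T$,
then $J\ell=c\ell$ for some $c\in\C$. This gives $-\ell=J^2\ell=|c|^2\ell$, which is
impossible.

In particular, the $p^2$ states $D_{ab}P_L$ are distinct. Let $G$ be the full
symmetry group of $\Pi'$, and suppose that $G_{P_L}\subsetneq G_Y$ for some pure
state $Y$. Take $g\in G_Y\setminus G_{P_L}$. By transitivity there is a non-trivial
$g_0\in G_0$ that maps the state $P_L$ to $gP_L$. Then
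$g_0^{-1}g\in G_{P_L}\subset G_Y$, and so $g_0\in G_Y$. As also
$T\in G_{P_L}\subset G_Y$, this contradicts the claim. Hence $\Pi'$ is highly
symmetric.

\smallskip
\textsl{Minimizers.} Every $\ell\in L$ has the form $\iota\phi+J\iota\phi'$, where the
summands have disjoint supports. By \eqref{eq:iota} and the grouping property of
entropy, a non-zero $\ell$ satisfies $|\ell(s)|^2\le\|\ell\|^2/100$ and $H(\ell)\ge h$.
Equality $H(\ell)=h$ holds if and only if one summand vanishes and the other comes
from a minimizer for $\Pi$.

Proposition~\ref{prop:key} with $\varepsilon=0$ now gives, for every unit vector
$X\in\mathcal H_L$,
\[
H(X,\Pi')\ge\ln p+\sum_x\mu_xH(X_x)+\frac1{10}\Big(1-\sum_x\mu_x^2\Big)\ge\ln p+h .
\]
Together with (a) and \eqref{eq:W}, this proves (b). Equality forces $X$ to have a
single non-zero row, of the form $\iota\phi$ or $J\iota\phi$, where $\phi$ is a
minimizer for $\Pi$. Such an $X$ equals $D_{x0}E\phi$ or $D_{x0}T(E\phi)$ for some $x$.
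This proves (c), as the entropy is invariant under symmetries.
\end{proof}

\begin{remark}
The set $K$ depends only on $k$ and $p$, so $\Pi'$ depends continuously on the
vectors $u_j$. Let $\Pi$ run through the rectangular qubit POVMs of \cite{GMR} and
\cite[Sec.~7]{SS}. We obtain a continuous family of HS-POVMs, in one fixed dimension
and with a fixed number of elements, whose minimizers undergo the same pitchfork
bifurcation.
\end{remark}

\subsection{Primitive symmetry groups}
\label{sec:prim}

The symmetry $T$ acts on the labels $(a,b)$ as a scalar, and so it preserves every
line in $\Z_p^2$. To obtain a primitive group we replace it with the Fourier
transform. The two halves of $L$ are then only nearly orthogonal, and the formula for
the minimum becomes approximate.

\begin{theorem}\label{thm:prim}
Let $\Pi$ be a rank-$1$ POVM with $k$ elements in $\C^d$, and let $p>(200k)^4$ be a
prime with $p\equiv3\pmod4$. There exists a primitive HS-POVM $\Pi''$ with $p^2$
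elements in $\C^{2dp}$ such that
\[
0\le\Hm(\Pi)+\ln(100p)-\Hm(\Pi'')\le Ck^{3/2}p^{-1/3},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $F(s,s'):=p^{-1/2}e(ss')$. Put $L:=L_0+L_0F$ and $\Pi'':=\Pi^L$. Now $|K|=100k$,
and for $\ell,\ell'\in L_0$ we have
\begin{equation}\label{eq:gamma}
|\langle\ell|\ell'F\rangle|\le\gamma\|\ell\|\|\ell'\|,\qquad
\gamma:=|K|/\sqrt p\le1/400 .
\end{equation}
So the sum is direct and $\dim L=2d$. The first inequality of the theorem follows
from \eqref{eq:embed}.

\smallskip
\textsl{Primitivity.} Since $F^2$ is the parity operator, $LF=L$. Hence the map
$X\mapsto F^*XF$ preserves $\mathcal H_L$ and fixes $P_L$. It is a symmetry of $\Pi''$,
because $F^*D_{ab}F=e(-ab)D_{b,-a}$. As $-1$ is not a square modulo $p$, the rotation
$(a,b)\mapsto(b,-a)$ leaves no proper non-zero subgroup of $\Z_p^2$ invariant.

The group $G_0$ fixes no pure state, since $D_{10}$ and $D_{01}$ commute only up to a
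non-trivial phase. The stabilizer of $P_L$ in $G_0$ is thus a proper invariant
subgroup, and so it is trivial. An invariant partition of the $p^2$ states consists
of the cosets of an invariant subgroup. Hence the action is primitive.

\smallskip
\textsl{The lower bound for entropy.} Write a unit vector $X\in\mathcal H_L$ as
$X=Y_1+F^*Y_2F$ with $Y_1,Y_2\in\mathcal H_{L_0}$, and put $m_i:=\|Y_i\|^2$. By
\eqref{eq:gamma}, $|m_1+m_2-1|\le2\gamma$. We have $f_X=f_1+f_2$, where
\[
f_1=f_{Y_1},\qquad|f_2(a,b)|=|f_{Y_2}(-b,a)| .
\]
The Cauchy--Schwarz inequality applied to \eqref{eq:fX} gives
\[
p|f_1(a,b)|^2\le|K|\pi_1(a),\qquad p|f_2(a,b)|^2\le|K|\pi_2(b)
\]
for some non-negative functions $\pi_i$ on $\Z_p$ with sums $m_i\le2$. Therefore
\begin{equation}\label{eq:cross}
\sum_{a,b}|f_1|^2|f_2|\le(|K|/p)^{3/2}m_1\sqrt{pm_2}\le(2|K|)^{3/2}/p,
\end{equation}
and the same bound holds with $f_1$ and $f_2$ interchanged.

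Let $\varepsilon:=p^{-1/3}$, and consider the increasing function
$u(r):=r^2\ln(1+pr^2/\varepsilon)$ for $r\ge0$. With $\rho:=r\sqrt{p/\varepsilon}$ we have
\[
u''(r)\le2\ln(1+\rho^2)+\frac{10\rho^2}{1+\rho^2}\le7\rho .
\]
Integrating $u''(r+r')$ over $[0,r_1]\times[0,r_2]$, we obtain
\[
u(r_1+r_2)\le u(r_1)+u(r_2)+7\sqrt{p/\varepsilon}\;r_1r_2(r_1+r_2).
\]
Combined with \eqref{eq:cross}, this gives
\begin{align*}
\ln p-H(X,\Pi'')&\le\ln\varepsilon+\sum_{a,b}u(|f_X|)\\
&\le\ln\varepsilon+\sum_{a,b}u(|f_1|)+\sum_{a,b}u(|f_2|)
+40|K|^{3/2}(\varepsilon p)^{-1/2}.
\end{align*}
If $m_i>0$, apply Proposition~\ref{prop:key} to $Y_i/\sqrt{m_i}$. Using \eqref{eq:iota}
and $m_i\le1+2\gamma$, we get
\[
\sum_{a,b}u(|f_i|)\le m_i\big(2\gamma-h+9|K|\varepsilon-\ln\varepsilon\big),
\]
which is trivially true also for $m_i=0$. Altogether,
\[
\ln p+h-H(X,\Pi'')\le2\gamma\big(h+|\ln\varepsilon|+2\big)+18|K|\varepsilon
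+40|K|^{3/2}(\varepsilon p)^{-1/2}.
\]
Since $h\le\ln p$, the right-hand side is $O(k^{3/2}p^{-1/3})$.
\end{proof}

\section{Informational power and the clique number}
\label{sec:hard}

\subsection{A rank-$1$ POVM associated with a graph}

We now construct a POVM whose entropy is almost degenerate at one distinguished
state. Its minimum is then governed by a quartic form, which we choose to be hard to
minimize. Degenerate critical points were used to prove hardness in \cite{MK}, and the
expansion below is the one behind the two-point logarithmic Sobolev inequality
\cite{Gro}. The quartic form comes from the following classical result.

\begin{Th*}[Motzkin and Straus \cite{MS}]
Let $\Gamma$ be a graph with clique number $c$. The maximum of
$\sum_{\{i,j\}\in E(\Gamma)}y_iy_j$ over all probability vectors $y$ equals
$\frac12(1-1/c)$.
\end{Th*}

For $z\in\C$ put
\[
\Phi(z):=\tfrac12\big(|1+z|^2\ln|1+z|^2+|1-z|^2\ln|1-z|^2\big).
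\]

\begin{lemma}\label{lem:Phi}
We have $\Phi(z)\le3|z|^2+|z|^4/20$ for all $z\in\C$. Moreover, as
$z=\alpha+i\beta\to0$,
\begin{equation}\label{eq:taylor}
\Phi(z)=3|z|^2-2\beta^2-\tfrac16\alpha^4-\alpha^2\beta^2+\tfrac12\beta^4+O(|z|^6).
\end{equation}
\end{lemma}

\begin{proof}
Put $y:=|z|^2$, so that $|1\pm z|^2=1+y\pm2\alpha$. Near zero,
\[
\Phi(z)=(1+y)\ln(1+y)+\frac{2\alpha^2}{1+y}+\frac{4\alpha^4}{3(1+y)^3}+O(\alpha^6),
\]
which gives \eqref{eq:taylor}.

By the convexity of $-\eta$, we have $\Phi(z)\le\Phi(\sqrt y)$. For $y\le1$,
\[
\Phi(\sqrt y)=3y-\sum_{j\ge2}\frac{y^j}{j(j-1)(2j-1)}\le3y .
\]
For $y\ge1$,
\[
\Phi(\sqrt y)=(1+y)\ln y+y\,\Phi(1/\sqrt y)\le(1+y)\ln y+3 .
\]
The last expression is convex on $[1,6]$ and is at most $3y$ at both endpoints, hence
on the whole interval. For $y\ge6$ we use $\ln y\le2+y/20$ to bound it by
$5+2.05y+y^2/20\le3y+y^2/20$.
\end{proof}

\begin{proposition}\label{prop:clique}
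Let $n$ be sufficiently large, and let $\Gamma$ be a graph with $n$ vertices and at
least one edge. One can construct in polynomial time a rank-$1$ POVM $\Pi_\Gamma$ in
$\C^{n+1}$, with at least $n^6$ and at most $O(n^8)$ elements, which has the following
property. The clique number of $\Gamma$ is computable in polynomial time from $\Gamma$
and any approximation of $\Hm(\Pi_\Gamma)$ with error at most $n^{-17}$.
\end{proposition}

\begin{proof}
Let $m$ be the number of edges of $\Gamma$, and let $c$ be its clique number. All
implied constants below are absolute.

\smallskip
\textsl{Step 1: a random vector.} Choose independently:
\begin{itemize}
\item $4$-wise independent uniform signs $\sigma_1,\dots,\sigma_n$;
\item pairwise independent uniform residues $r_1,\dots,r_n\in\Z_3$;
\item a uniformly distributed edge $\{i,j\}$ of $\Gamma$, with $i<j$.
\end{itemize}
We use the standard construction. A random polynomial of degree at most $3$
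(resp.\ $1$) over the smallest field of characteristic $2$ (resp.\ $3$) with at least
$n$ elements is evaluated at $n$ points, and a fixed non-zero linear functional onto
the prime field is applied to the values. The sample space $\Omega$ is then uniform, of
size $N$ with $n^6\le N=O(n^8)$. The law of $\sigma$ is invariant under
$\sigma\mapsto-\sigma$.

For the chosen edge, replace $r_j$ by $r_i+1$. Then put $\xi_l:=\sqrt3\,\sigma_l$ if
$r_l=0$, and $\xi_l:=0$ otherwise. The random vector $\xi\in\mathbb R^n$ has the same
law as $-\xi$, and
\[
\E\,\xi\xi^{T}=\mathbb I,\qquad\|\xi\|^2\le3n,\qquad\E\,\xi_l^4=3 .
\]
For $l\ne l'$, the moment $\E\,\xi_l^2\xi_{l'}^2$ equals $1-1/m$ if $\{l,l'\}$ is an
edge, and $1$ otherwise. Hence for real $x$
\[
M(x):=\E(\xi\cdot x)^4=3\|x\|^4-\frac6m\sum_{\{i,j\}\in E(\Gamma)}x_i^2x_j^2 .
\]
By the Motzkin--Straus theorem, the minimum of $M$ on the unit sphere is
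\begin{equation}\label{eq:Mstar}
M_*=3-\frac3m\Big(1-\frac1c\Big).
\end{equation}
Minkowski's inequality, applied to the squares of the real and imaginary parts, shows
that $\E|\xi\cdot x|^4\le3\|x\|^4$ also for complex $x$.

\smallskip
\textsl{Step 2: the POVM.} The function $\lambda(w):=w\ln\big(wN/(1-w)\big)$ increases on
$[1/N,1/20]$, with derivative $O(\ln N)$. For large $n$ it passes there from a value
below $1$ to a value above $2$. By bisection we find a rational $w\le1/20$ such that,
with $\lambda:=\lambda(w)$,
\[
\delta:=2-\lambda\in[n^{-6},2n^{-6}].
\]
Let $\Pi_\Gamma$ be given by the following $N+1$ vectors in $\C\oplus\C^n$:
\[
N^{-1/2}\big(\sqrt{1-w},\ \xi(o)\big)\quad(o\in\Omega),\qquad(\sqrt w,\,0).
\]
They form a POVM, since $\E\,\xi=0$ and $\E\,\xi\xi^T=\mathbb I$.

Up to a phase, a pure state has the form $\psi=(\sqrt{1-\tau},x)$, where $x\in\C^n$ and
$\|x\|^2=\tau$. Put $a:=1-\tau$, $b:=(1-w)a$ and $f:=\sqrt b+\xi\cdot x$. Then
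$\E|f|^2=b+\tau=1-wa$, and
\begin{equation}\label{eq:Hgraph}
\ln N-H(\psi,\Pi_\Gamma)=\E\,|f|^2\ln|f|^2+wa\ln(waN).
\end{equation}
For $\tau=0$ the entropy equals $H_0:=\ln N-\ln(1-w)-\lambda$. We shall maximize
$\Delta:=H_0-H(\psi,\Pi_\Gamma)$. For $\tau<1$, the symmetry of $\xi$ gives
\[
\E\,|f|^2\ln|f|^2=(1-wa)\ln b+b\,\E\,\Phi(\xi\cdot x/\sqrt b),
\]
and so \eqref{eq:Hgraph} becomes
\begin{equation}\label{eq:Delta}
\Delta=\ln(1-\tau)-\lambda\tau+b\,\E\,\Phi(\xi\cdot x/\sqrt b).
\end{equation}

\smallskip
\textsl{Step 3: every minimizer has $\tau\le10\delta$.} At a minimizer $\Delta\ge0$.
Suppose first that $\tau\ge3/5$. We have
\[
\E|f|^4\le b^2+6b\tau+3\tau^2\le3(\E|f|^2)^2,
\]
and $\E|f|^2\le1$. So Jensen's inequality gives $\E\,|f|^2\ln|f|^2\le\ln3$. Moreover,
$wa\ln(waN)\le a\lambda$. By \eqref{eq:Hgraph},
\[
\Delta\le\ln\frac3{1-w}-\lambda\tau\le\ln\frac{60}{19}-\frac35\cdot1.95<0 .
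\]
Suppose now that $\tau\le3/5$. Then $b\ge0.38$, and \eqref{eq:Delta} together with
Lemma~\ref{lem:Phi} yields
\[
\Delta\le-\tau-\frac{\tau^2}2-\lambda\tau+3\tau+\frac{3\tau^2}{20b}
\le\delta\tau-\frac{\tau^2}{10}.
\]
This is negative for $\tau>10\delta$.

\smallskip
\textsl{Step 4: the value of the minimum.} Let $\tau\le10\delta$ and
$z:=\xi\cdot x/\sqrt b$. Then $|z|^2=O(n\delta)$ is uniformly small, and
$\E|z|^6=O(n\delta^3)$. Write $x=x'+ix''$ with $x',x''$ real. By \eqref{eq:taylor},
\[
b\,\E\,\Phi(z)\le3\tau-\|x''\|^2-\frac{M(x')}{6b}+O(n\delta^3).
\]
Here $b\le1-w$ and $M(x')\ge M_*\|x'\|^4\ge M_*(\tau^2-2\tau\|x''\|^2)$. As $\tau$ is
small, the total coefficient of $\|x''\|^2$ is negative. Hence
\[
\Delta\le\delta\tau-\kappa\tau^2+O(n\delta^3),\qquad
\kappa:=\frac12+\frac{M_*}{6(1-w)} .
\]
Conversely, take a real $x$ with $\tau=\delta/(2\kappa)\le\delta$ and $M(x)=M_*\tau^2$.
Then \eqref{eq:taylor} and \eqref{eq:Delta} give
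$\Delta=\delta\tau-\kappa\tau^2+O(n\delta^3)$. We conclude that
\begin{equation}\label{eq:final}
\Hm(\Pi_\Gamma)=H_0-\frac{\delta^2}{4\kappa}+O(n^{-17}).
\end{equation}

The numbers $H_0$ and $\delta$ can be computed efficiently to any precision. By
\eqref{eq:Mstar}, the values of $\kappa$ corresponding to $c=2,\dots,n$ lie in
$[1/2,1.03]$. Consecutive ones differ by at least $1/(2mc(c+1))\ge n^{-4}$. So the
possible values of $\delta^2/(4\kappa)$ are at least $n^{-16}/5$ apart. For large $n$,
formula \eqref{eq:final} therefore determines $c$.
\end{proof}

\subsection{The lower bound}

We consider algorithms that receive a POVM explicitly, as the list of its $k$ matrices,
with entries accurate to $k$ binary places. An algorithm is required to be correct only
on inputs that come from primitive HS-POVMs.

\begin{theorem}\label{thm:hard}
Fix $\alpha>0$. If there is a polynomial-time algorithm that approximates, with additive
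error at most $k^{-\alpha}$, the informational power (equivalently, the minimal entropy)
of every primitive HS-POVM with $k$ elements, then $\mathrm P=\mathrm{NP}$.
\end{theorem}

\begin{proof}
Computing the clique number is NP-hard \cite{Kar}. Given a graph $\Gamma$ with at least
one edge, we may assume that the number $n$ of its vertices is large, by adding isolated
ones. Let $k_0\ge n^6$ be the number of elements of $\Pi_\Gamma$. Fix an integer
$A\ge\max(14,3/(2\alpha))$. By the prime number theorem for arithmetic progressions,
there is a prime $p\equiv3\pmod4$ in $[k_0^A,2k_0^A]$, and we find it by exhaustive search.

Let $\Pi''$ be the primitive HS-POVM obtained from $\Pi_\Gamma$ and $p$ in
Theorem~\ref{thm:prim}. It has $k=p^2$ elements, and its matrices can be computed to the
required precision in time polynomial in $n$. Indeed, the set $K$ is supplied by
Lemma~\ref{lem:sidon}. The images under $\iota$ of the standard basis, together with their
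Fourier transforms, form a basis of $L$. By \eqref{eq:gamma} its Gram matrix is within
$1/400$ of the identity in operator norm, so it can be orthonormalized stably.

By \eqref{eq:W} and Theorem~\ref{thm:prim},
\[
\Hm(\Pi_\Gamma)=\ln(p/100)-W(\Pi'')+O\big(k_0^{3/2}p^{-1/3}\big).
\]
Both the error term and $k^{-\alpha}=p^{-2\alpha}$ are $O(k_0^{-3})=O(n^{-18})$. Hence the
algorithm yields $\Hm(\Pi_\Gamma)$ within $n^{-17}$, and Proposition~\ref{prop:clique}
gives the clique number of $\Gamma$.
\end{proof}

\begin{remark}
The definition of high symmetry does not require the group to act irreducibly, nor the
elements of the POVM to be isolated fixed points of their stabilizers. The example of
Sec.~\ref{sec:seven} has both properties, but we claim neither of them for the POVMs of
Sec.~\ref{sec:univ}. We do not know whether Theorem~\ref{thm:hard} remains true under
either of these additional assumptions. We also leave open whether it holds with a constant
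additive error. By Theorem~\ref{thm:prim}, the latter question has the same answer for
primitive HS-POVMs as it has for the minimal entropy of arbitrary rank-$1$ POVMs.
\end{remark}

\end{document}
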